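# An Exponential Lower Bound on the Size of Gaussian Mixtures with PAC-Bayesian $\mathcal C$-Bound Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy et al. [2016] proposed to build a sparse majority vote of linear classifiers as a mixture of Gaussians, and to certify it with a PAC-Bayesian $\mathcal C$-bound under the standard Gaussian prior. We show that, for this bound and this prior, sparsity can destroy the guarantee. Fix $\eta\in(0,1/2)$ and a confidence level. For every large $m$, we construct a distribution of unit-norm examples on which a finite mixture of unit-variance Gaussians obtains a bound of at most $\eta$ from $m$ examples. With high probability, every mixture of fewer than $e^{cm}$ Gaussians, whatever their covariances, obtains a bound above $1-\eta$, where $c>0$ depends only on $\eta$. We also prove a matching existence result, in every finite dimension. The vote of any posterior with KL divergence $K\ge1$ can be reproduced within $\epsilon$ in $L_2$ by $O(1/\epsilon^2)$ full-covariance Gaussians at divergence $O(K/\epsilon)$, or by $e^{O(K/\epsilon)}$ of them at divergence $K+1$. The order $K/\epsilon$ is optimal in both places.

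## 1 INTRODUCTION

A majority vote can be accurate even when each of its voters is barely better than chance. The $\mathcal C$-bound [Lacasse et al., 2006, Germain et al., 2015] accounts for this by comparing the first two moments of the margin. Its PAC-Bayesian version estimates both moments from the training sample, at a price given by the Kullback-Leibler (KL) divergence between the posterior and a prior.

Roy et al. [2016] designed CqBoost, which minimizes the $\mathcal C$-bound by column generation and returns sparse votes. To handle the continuous set of linear classifiers, they take the posterior to be a mixture of unit-variance Gaussians, with one new component per iteration. They control its divergence by Jensen's inequality, and leave the study of this continuous setting to future work.

This raises a question about the approach itself. By Carathéodory's theorem, $m+1$ components reproduce the margins of any mixture on $m$ training examples. How many components are needed to reproduce its *guarantee*?

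We show that the answer is $e^{\Theta(m)}$ in the worst case, for their bound and their prior. The lower bound holds even if the divergence of the mixture is computed exactly and the covariances are free. It therefore applies to every rule for choosing the columns. The obstacle is the second moment: in our example, one Gaussian of constant divergence already has the best possible first moment, up to a constant factor.

We also determine how much additional data compensates for sparsity. In the worst case, the sample size in the bound must be multiplied by a factor of order $(m/\ln m)^{1/4}$ before polynomially many components suffice. At that point $O(\sqrt m)$ components are enough. These results concern the value of the bound, and do not say that sparse votes have a large true risk.

Section 2 fixes the setting. Section 3 constructs the hard distribution, and Section 4 proves matching approximation theorems. Section 5 applies both to the generalization guarantee. Earlier work is discussed in Section 6, and Section 7 concludes.

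## 2 THE $\mathcal C$-BOUND AND GAUSSIAN MIXTURES

We identify an input with its feature vector $x\in\mathbb R^N$ and assume $\|x\|=1$. Labels are $y\in\{-1,+1\}$. A voter is a classifier $x\mapsto\operatorname{sgn}\langle v,x\rangle$, with $\operatorname{sgn}(0)=-1$, and a posterior is a distribution $Q$ on $v\in\mathbb R^N$.

Write $G_w=\mathcal N(w,I)$. The prior is always $G=G_0$, and $\mathrm{KL}(Q)$ abbreviates $\mathrm{KL}(Q\|G)$ in the appropriate dimension. No constant below depends on $N$.

**Definition 1.** *The vote and the margin of $Q$ are*
$$f_Q(x)\triangleq\mathop{\mathbf E}_{v\sim Q}\operatorname{sgn}\langle v,x\rangle,\qquad M_Q(x,y)\triangleq y f_Q(x).$$
*For a distribution $D'$ on examples, let $\mu_k(Q,D')\triangleq\mathbf E_{D'}M_Q^k$. When $\mu_1>0$, the $\mathcal C$-bound is $\mathcal C(Q,D')\triangleq1-\mu_1^2/\mu_2$.*

We identify a sample with its empirical distribution, and write $\|\cdot\|_{D'}$ for the norm of $L_2(D')$. We have $\mathrm{KL}(G_w)=\|w\|^2/2$ and $f_{G_w}(x)=F(\langle w,x\rangle)$, where
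$$F(z)\triangleq\sqrt{2/\pi}\int_0^z e^{-r^2/2}\,dr.$$

**Definition 2.** *A $t$-mixture is a posterior $R=\sum_{i=1}^t q_i\gamma_i$ whose components are Gaussians with arbitrary means and covariances. It is unit-variance if every $\gamma_i$ has the form $G_{w_i}$. Its Jensen bound is $J(R)\triangleq\sum_i q_i\mathrm{KL}(\gamma_i)$.*

A singular component of positive weight makes $\mathrm{KL}(R)$ infinite, so we consider only nonsingular ones. We use the same symbol for a distribution and its density. It is classical that
$$J(R)-\ln t\ \le\ \mathrm{KL}(R)\ \le\ J(R).\tag{1}$$
The right inequality is convexity. For the left one, $R\ge q_i\gamma_i$ gives $\mathrm{KL}(R)\ge\sum_iq_i(\ln q_i+\mathrm{KL}(\gamma_i))$.

Fix $\delta\in(0,1)$ and let $\ell_m\triangleq\ln(4\sqrt m/\delta)$. Define
$$\underline{\mu_1}\triangleq\mu_1(Q,D')-\sqrt{\frac{2\mathrm{KL}(Q)+2\ell_m}{m}},\qquad \overline{\mu_2}\triangleq\mu_2(Q,D')+\sqrt{\frac{4\mathrm{KL}(Q)+2\ell_m}{m}},\tag{2}$$
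$$\mathcal U_m(Q,D')\triangleq1-\frac{\max(0,\underline{\mu_1})^2}{\min(1,\overline{\mu_2})}.$$

**Theorem 1** (Roy et al. [2016], Theorem 2 and the two moment bounds in its proof)**.** *For any $D$, with probability at least $1-\delta$ over $S\sim D^m$, every posterior $Q$ satisfies $\underline{\mu_1}\le\mu_1(Q,D)$ and $\mu_2(Q,D)\le\overline{\mu_2}$, where (2) is evaluated at $D'=S$. The risk of $\operatorname{sgn}f_Q$ is then at most $\mathcal U_m(Q,S)$.*

We take the positive part of $\underline{\mu_1}$ before squaring, since the $\mathcal C$-bound requires a positive first moment.

## 3 A LOWER BOUND ON THE NUMBER OF COMPONENTS

The construction has two ingredients. The first is a feature that a general posterior can express with amplitude $a$ at a divergence of order $a^2$, but that costs a Gaussian order $a$. The second keeps all first moments small, so that this disadvantage cannot be removed by increasing $a$. We arrange the labels so that a good vote must cancel one ingredient against the other.

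Let $e(\varphi)=(\cos\varphi,\sin\varphi)$. For a distribution $\rho$ on $\mathbb R^2$ and $b\in\mathbb R$, define
$$T_\rho(b,\varphi)\triangleq\frac13\sum_{i=0}^2\mathop{\mathbf E}_{v\sim\rho}\operatorname{sgn}\big(b+\langle v,e(\varphi+2\pi i/3)\rangle\big).$$

**Lemma 1.** *For all $b,\varphi,\varphi'$, the difference $|T_\rho(b,\varphi)-T_\rho(b,\varphi')|$ is at most $\sqrt{8\mathrm{KL}(\rho)}$. If $\rho$ is Gaussian, it is also at most $C_1\mathrm{KL}(\rho)$, for an absolute constant $C_1$.*

*Proof.* We have $T_G(b,\varphi)=F(b)$ for every $\varphi$. Pinsker's inequality gives $|T_\rho(b,\varphi)-F(b)|\le\sqrt{2\mathrm{KL}(\rho)}$, which proves the first claim.

For the second, let $\kappa=\frac12(a^2+\sigma-1-\ln\sigma)$ be the divergence of the univariate Gaussian with mean $a$ and variance $\sigma$. We claim that
$$\left|F\Big(\frac{b+a}{\sqrt\sigma}\Big)-F(b)-F'(b)\,a+\frac{bF'(b)}2(\sigma-1)\right|\le C\kappa\tag{3}$$
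for an absolute constant $C$.

Suppose $\sigma\in[1/2,2]$. The second derivatives of $F((b+a)/\sqrt\sigma)$ in $(a,\sigma)$ are bounded uniformly in $a$ and $b$, because $F'$ and $F''$ have Gaussian decay. The left side of (3) is thus $O(a^2+(\sigma-1)^2)$, while $\sigma-1-\ln\sigma\ge(\sigma-1)^2/8$.

Suppose $\sigma\notin[1/2,2]$. The left side is then at most $4+a^2+\sigma$, while $(\sigma-1-\ln\sigma)/(1+\sigma)$ is bounded below by a positive constant. This proves (3).

Now let $\rho=\mathcal N(w,\Sigma)$, and let $a_i,\sigma_i$ be its mean and variance along $e(\varphi+2\pi i/3)$. These three vectors sum to zero, and their outer products sum to $\frac32I$. The $a_i$ therefore average to $0$, and the $\sigma_i$ average to $\frac12\operatorname{tr}\Sigma$. Each marginal has divergence at most $\mathrm{KL}(\rho)$. By (3), $T_\rho(b,\varphi)$ is within $C\,\mathrm{KL}(\rho)$ of a number that does not depend on $\varphi$. Take $C_1=2C$. $\square$

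We work in $\mathbb R^{2d+7}=(\mathbb R^2)^d\times\mathbb R\times\mathbb R^3\times\mathbb R^3$. Let $e_j(\varphi)\in(\mathbb R^2)^d$ equal $e(\varphi)$ in the $j$-th plane and zero elsewhere. For an angle $\varphi$ and $\theta\in[0,1/2]$, define the random unit vector
$$X(\varphi,\theta)\triangleq\tfrac12\Big(e_j(\varphi+2\pi i/3),\ 1,\ \sqrt{1+\theta}\,u,\ \sqrt{1-\theta}\,u'\Big).$$
Here $j\in\{1,\dots,d\}$, $i\in\{0,1,2\}$ and the unit vectors $u,u'\in\mathbb R^3$ are independent and uniform. Let $\Phi_Q(\varphi,\theta)\triangleq\mathbf E f_Q(X(\varphi,\theta))$.

**Lemma 2.** *For every posterior $Q$ and every $t$-mixture $R$,*
$$|\Phi_Q(\varphi,\theta)-\Phi_Q(\varphi,\theta')|\le3|\theta-\theta'|,\tag{4}$$
$$|\Phi_Q(\varphi,\theta)-\Phi_Q(\varphi',\theta)|\le\sqrt{8\mathrm{KL}(Q)/d},\tag{5}$$
$$|\Phi_R(\varphi,\theta)-\Phi_R(\varphi',\theta)|\le C_1J(R)/d.\tag{6}$$

*Proof.* The projection of a uniform unit vector of $\mathbb R^3$ on a fixed unit vector is uniform on $[-1,1]$. For fixed $v,j,i$, the output $\operatorname{sgn}\langle v,X(\varphi,\theta)\rangle$ is therefore a function, not depending on $\theta$, of a uniform point in the centered rectangle with half-sides $\sqrt{1+\theta}$ and $\sqrt{1-\theta}$.

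The uniform laws on $[-a,a]$ and $[-a',a']$ are at total variation distance $|a-a'|/\max(a,a')$. Adding the contributions of the two sides, the rectangles for $\theta$ and $\theta'$ are at distance at most $\frac32|\theta-\theta'|$. This proves (4).

Write $v=(v_1,\dots,v_d,v')$ with $v'\in\mathbb R^7$, and let $\rho_{j,v'}$ be the law of $v_j$ given $v'$ under $Q$. Since $G$ is a product measure, the chain rule gives
$$\sum_{j=1}^d\mathbf E_{v'}\mathrm{KL}(\rho_{j,v'})\le\mathrm{KL}(Q).$$
Moreover, $\Phi_Q(\varphi,\theta)=\mathbf E\,T_{\rho_{j,v'}}(b,\varphi)$, where $b=\langle v',(1,\sqrt{1+\theta}\,u,\sqrt{1-\theta}\,u')\rangle$ does not depend on $\varphi$. The first part of Lemma 1 and Jensen's inequality give (5).

If $Q$ is Gaussian, so is each $\rho_{j,v'}$, and the second part of Lemma 1 gives the bound $C_1\mathrm{KL}(Q)/d$. Averaging over the components of $R$ gives (6). $\square$

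**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. For all integers $d\ge1$, $L\ge8$ and all $0<\mu\le1/(C_0L)$, there is a distribution $D$ of unit-norm examples in $\mathbb R^{2d+7}$ such that:*

*(a) Some finite unit-variance mixture $Q^\star$ satisfies $|M_{Q^\star}-\mu|\le\mu/L$ on the support of $D$, and $\mathrm{KL}(Q^\star)\le2+C_0dL^2\mu^2$.*

*(b) Every posterior has $\mu_1(Q,D)\le C_0\mu$. Some single Gaussian $G_w$ with $\mathrm{KL}(G_w)=4$ has $\mu_1(G_w,D)\ge2\mu$.*

*(c) Suppose that $\mu_1=\mu_1(Q,D)>0$ and $\mathcal C(Q,D)\le1-4/L$. Then $\mathrm{KL}(Q)\ge d\mu_1^2/C_0$. If $Q$ is a $t$-mixture, then also*
$$\mathrm{KL}(Q)+\ln t\ \ge\ d\mu_1/C_0.$$

*Proof.* We first define two posteriors. The vote of the first depends only on $\varphi$, and the vote of the second only on $\theta$.

*The first posterior.* Let $Q_1=\mathbf E\,G_w$ with $w=(w_1,\dots,w_d,0,0,0)$ and independent $w_j$. Each $w_j$ equals $0$ with probability $1-p$, and equals each of the three vectors $2e(2\pi i/3)$ with probability $p/3$. Then
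$$f_{Q_1}(X(\varphi,\theta))=p\,g(\varphi),\qquad g(\varphi)\triangleq\frac13\sum_{i=0}^2F\big(\cos(\varphi+2\pi i/3)\big).$$
By strict concavity of $F$ on $[0,\infty)$, the number $c_1\triangleq(2F(1/2)-F(1))/3$ is positive. Since $g(0)=-c_1$ and $g(\pi)=c_1$, the function $g$ takes every value in $[-c_1,c_1]$.

In each plane we bound KL by $\chi^2$, and use convexity together with $\chi^2(G_w\|G)=e^{\|w\|^2}-1$. This gives $\mathrm{KL}(Q_1)\le e^4dp^2$.

*The second posterior.* Let $Q_2=\mathbf E\,G_w$, where $w$ is $2(0,-1,z,0)$ or $2(0,1,0,z)$ with equal probability, and $z$ is a uniform unit vector of $\mathbb R^3$. Every component has divergence $4$. With $\psi(r)\triangleq\frac12\int_{-1}^1F(1+r\zeta)\,d\zeta$, we have
$$f_{Q_2}(X(\varphi,\theta))=h(\theta)\triangleq\tfrac12\big[\psi(\sqrt{1-\theta})-\psi(\sqrt{1+\theta})\big].$$
For $r>0$,
$$\psi'(r)=\tfrac12\int_0^1\zeta\,\big[F'(1+r\zeta)-F'(1-r\zeta)\big]\,d\zeta<0.$$
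Hence $h(0)=0$ and $h'\ge c_2$ on $[0,1/2]$, for an absolute constant $c_2>0$.

*The distribution.* Take $C_0$ large enough that $4L\mu\le\min(c_1,c_2/2)$, and set $p=4L\mu/c_1$. By the intermediate value theorem, we can choose angles $\varphi_1,\dots,\varphi_L$ and numbers $\theta_0,\dots,\theta_L\in[0,1/2]$ with
$$p\,g(\varphi_s)=-(4s-2)\mu,\qquad h(\theta_s)=4s\mu.$$
To sample from $D$, draw $s\in\{1,\dots,L\}$ and $y\in\{-1,+1\}$ independently and uniformly. Then draw $x$ as $X(\varphi_s,\theta_s)$ if $y=+1$, and as $X(\varphi_s,\theta_{s-1})$ if $y=-1$.

*Part (a).* The margin of $\frac12(Q_1+Q_2)$ equals $\mu$ on the support of $D$. Obtain $Q^\star$ from it by rounding $z$ to a finite $(\mu/L)$-net of the unit sphere. Each center of $Q_2$ moves by at most $2\mu/L$ and $F$ is $1$-Lipschitz, so the margin changes by at most $\mu/L$. Convexity gives $\mathrm{KL}(Q^\star)\le\frac12(e^4dp^2+4)$.

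*Part (b).* By construction,
$$\mu_1(Q,D)=\frac1{2L}\sum_{s=1}^L\big[\Phi_Q(\varphi_s,\theta_s)-\Phi_Q(\varphi_s,\theta_{s-1})\big].\tag{7}$$
Since $0\le\theta_s-\theta_{s-1}\le4\mu/c_2$, inequality (4) bounds this by $6\mu/c_2$. Equation (7) also gives $\mu_1(Q_2,D)=2\mu$, so some component of $Q_2$ has first moment at least $2\mu$.

*Part (c).* Group the terms of (7) by their value of $\theta$:
$$\mu_1=\frac{\Phi_Q(\varphi_L,\theta_L)-\Phi_Q(\varphi_1,\theta_0)}{2L}+\frac1{2L}\sum_{s=1}^{L-1}\big[\Phi_Q(\varphi_s,\theta_s)-\Phi_Q(\varphi_{s+1},\theta_s)\big].$$
The first term is $\mathbf E[M_Q\mathbf 1_B]$, where $B$ is the event $(s,y)\in\{(L,+1),(1,-1)\}$. This event has probability $1/L$, so the Cauchy-Schwarz inequality bounds the term by $\sqrt{\mu_2/L}$. The assumption $\mu_1^2/\mu_2\ge4/L$ makes this at most $\mu_1/2$.

One of the differences in the sum must therefore be at least $\mu_1$. By (5), $\mathrm{KL}(Q)\ge d\mu_1^2/8$. For a $t$-mixture, (6) and (1) give $\mathrm{KL}(Q)+\ln t\ge J(Q)\ge d\mu_1/C_1$. All three parts hold once $C_0$ is large enough. $\square$

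## 4 MATCHING UPPER BOUNDS

We now show that this example is extremal. We replace a posterior by a product of small tilts of the prior, write that product exactly as a continuous mixture of Gaussians, and sample its components. Let $H_x\triangleq\{v:\langle v,x\rangle>0\}$, so that $f_Q(x)=2Q(H_x)-1$.

**Lemma 3.** *Let $\mathrm{KL}(Q)=K<\infty$ and $\alpha>0$. There are unit vectors $x_1,\dots,x_T$, with $T\le2K/\alpha^2$, such that the distribution*
$$Q'\triangleq\frac1Z\exp\Big(\alpha\sum_{i=1}^T\mathbf 1_{H_{x_i}}\Big)\,G$$
*satisfies $\mathrm{KL}(Q')\le K$ and $\sup_x|f_Q(x)-f_{Q'}(x)|\le2\alpha$.*

*Proof.* Start from the empty list. For the current list, let $\mathrm{gap}(x)=Q(H_x)-Q'(H_x)$. As long as possible, either append a vector whose gap exceeds $\alpha$, or delete a listed vector whose gap is negative.

Let $\sigma=+1$ for an insertion and $\sigma=-1$ for a deletion. By Hoeffding's lemma, the move changes $\mathrm{KL}(Q\|Q')$ by
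$$-\sigma\alpha Q(H_x)+\ln\mathbf E_{Q'}e^{\sigma\alpha\mathbf 1_{H_x}}\ \le\ -\sigma\alpha\,\mathrm{gap}(x)+\alpha^2/8.$$
Either move thus decreases the potential $\mathrm{KL}(Q\|Q')+\alpha^2T/2$ by at least $3\alpha^2/8$. The potential is nonnegative and starts at $K$, so the process stops with $T\le2K/\alpha^2$.

At the end, all gaps are at most $\alpha$. Since $\mathrm{gap}(-x)=-\mathrm{gap}(x)$, the votes differ by at most $2\alpha$. All listed vectors have nonnegative gaps, so
$$\mathrm{KL}(Q')=\alpha\sum_iQ'(H_{x_i})-\ln Z\le\alpha\sum_iQ(H_{x_i})-\ln Z=K-\mathrm{KL}(Q\|Q')\le K.\qquad\square$$

The next lemma writes a step function as a positive combination of Gaussian bumps, with little weight on narrow bumps. Let $p_\tau$ be the density of $\mathcal N(0,\tau)$.

**Lemma 4.** *There is a nonnegative measure $\lambda$ on $\mathbb R\times(0,1]$ such that, for all $z\ne0$ and all $a\in\mathbb R$,*
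$$\int p_\tau(z-u)\,d\lambda(u,\tau)=1+\mathbf 1_{z>0},\qquad\int\Big(1+\frac1\tau\Big)^{1/8}p_{1+\tau}(a-u)\,d\lambda(u,\tau)\le6.$$

*Proof.* Let $\chi(r)=1-e^{-r^2/2}$ for $r>0$, and $\chi(r)=0$ otherwise. Its derivative is Lipschitz, $r\chi'(r)\ge0$, and $|\chi''|\le1$ almost everywhere. With $r=u\tau^{-1/4}$, define
$$V(u,\tau)\triangleq\chi(r)+1-\sqrt\tau,\qquad\omega\triangleq-\partial_\tau V-\tfrac12\partial_u^2V=\frac{r\chi'(r)}{4\tau}+\frac{1-\chi''(r)}{2\sqrt\tau}\ \ge0.$$
The heat equation and integration by parts give
$$\frac d{d\tau}\big(p_\tau*V(\cdot,\tau)\big)(z)=-\big(p_\tau*\omega(\cdot,\tau)\big)(z).$$
As $\tau\to0$, bounded convergence gives $(p_\tau*V(\cdot,\tau))(z)\to1+\mathbf 1_{z>0}$. Integrating over $(0,1)$ proves the identity, where $\lambda$ is the sum of $\omega\,du\,d\tau$ and of the measure $\chi(u)\,du$ placed at $\tau=1$.

For the inequality, bound $p_{1+\tau}$ by $(2\pi)^{-1/2}$ in the first term of $\omega$, and use $\int r\chi'(r)\,dr=\sqrt{2\pi}/2$. This gives
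$$\int p_{1+\tau}(a-u)\,\omega(u,\tau)\,du\le\tfrac18\tau^{-3/4}+\tau^{-1/2}.$$
The part of $\lambda$ at $\tau=1$ contributes at most $2^{1/8}$. Since $1+1/\tau\le2/\tau$, the whole integral is at most $2^{1/8}(1+1+8/3)<6$. $\square$

**Lemma 5.** *If $\alpha\le1/4$, the distribution $Q'$ of Lemma 3 equals $\int\gamma\,d\nu(\gamma)$ for a probability measure $\nu$ on nonsingular Gaussians such that*
$$\mathop{\mathbf E}_{\gamma\sim\nu}\ \mathop{\mathbf E}_{v\sim\gamma}\Big(\frac{\gamma(v)}{G(v)}\Big)^{1/8}\le e^{10\alpha T}.\tag{8}$$

*Proof.* Consider a Gaussian $\gamma$ with covariance $\Sigma$ and a unit vector $x$. Under $\gamma$, the variable $z=\langle v,x\rangle/\sqrt{x^\top\Sigma x}$ has law $\mathcal N(a,1)$ for some $a$. The measure $p_\tau(z-u)\gamma$ has mass $p_{1+\tau}(a-u)$. After normalization it is a Gaussian $\gamma'$, whose covariance satisfies
$$\Sigma'^{-1}=\Sigma^{-1}+\frac{xx^\top}{\tau\,x^\top\Sigma x},\qquad\frac{\det\Sigma}{\det\Sigma'}=1+\frac1\tau.$$
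Lemma 4 therefore provides a nonnegative measure $\kappa$ with
$$(1+\mathbf 1_{H_x})\,\gamma=\int\gamma'\,d\kappa(\gamma'),\qquad\int\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{1/8}d\kappa\le6.\tag{9}$$
Each ratio $\gamma'/\gamma$ depends only on $\langle v,x\rangle$.

Let $\beta=e^\alpha-1\le2\alpha$, so that $e^{\alpha\mathbf 1_H}=(1-\beta)+\beta(1+\mathbf 1_H)$. Let $I\subseteq\{1,\dots,T\}$ contain each index independently with probability $\beta$, and write $\mathbf E_I$ for this expectation. Expanding the product of tilts gives
$$Q'=\frac1Z\,\mathbf E_I\prod_{i\in I}(1+\mathbf 1_{H_{x_i}})\,G.$$
For fixed $I$, apply (9) once for each $i\in I$, starting from $G$. The determinant ratios telescope, and we obtain a measure $\kappa_I$ with
$$\prod_{i\in I}(1+\mathbf 1_{H_{x_i}})\,G=\int\gamma\,d\kappa_I(\gamma),\qquad\int(\det\Sigma_\gamma)^{-1/8}d\kappa_I\le6^{|I|}.$$
Set $\nu=Z^{-1}\mathbf E_I\kappa_I$. It has total mass one because $Q'$ does.

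Let $v_I$ be the projection of $v$ on the span of $\{x_i:i\in I\}$. For a component $\gamma$ of $\kappa_I$, the ratio $\gamma/G$ depends only on $v_I$. Thus $\gamma$ is the product of a Gaussian on that span and a standard Gaussian on its orthogonal complement. It follows that $\gamma(v)/G(v)\le(\det\Sigma_\gamma)^{-1/2}e^{\|v_I\|^2/2}$, and hence
$$\Big(\frac{\gamma(v)}{G(v)}\Big)^{1/8}\le\tfrac12(\det\Sigma_\gamma)^{-1/8}+\tfrac12e^{\|v_I\|^2/8}.$$
Integrate against $\gamma(dv)\,\kappa_I(d\gamma)$. The first term gives at most $\frac12 6^{|I|}$. Since $\int\gamma\,d\kappa_I\le2^{|I|}G$, the second gives at most $\frac12 2^{|I|}(4/3)^{|I|/2}\le\frac12 6^{|I|}$. Finally, $Z\ge1$ and $\mathbf E_I6^{|I|}=(1+5\beta)^T\le e^{10\alpha T}$. $\square$

**Theorem 3.** *Let $Q$ be any posterior with $\mathrm{KL}(Q)=K<\infty$, let $D'$ be any distribution on examples, and let $0<\epsilon\le1$. For every integer $t>4/\epsilon^2$, there is a $t$-mixture $R$ with $\|f_R-f_Q\|_{D'}\le\epsilon$ and*
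$$\mathrm{KL}(R)\ \le\ \frac{K+8\ln\big(1+(e^{650K/\epsilon}/t)^{1/8}\big)}{1-4/(t\epsilon^2)}.\tag{10}$$
*There is also a $\lceil8/\epsilon^2\rceil$-mixture with the same accuracy and $J(R)\le1300K/\epsilon$.*

*Proof.* Apply Lemmas 3 and 5 with $\alpha=\epsilon/4$, so that $\alpha T\le8K/\epsilon$. Draw $\gamma_1,\dots,\gamma_t$ independently from $\nu$, and let $R$ be their average.

Since $\mathbf E\|f_R-f_{Q'}\|_{D'}^2\le1/t$, the event $\|f_R-f_{Q'}\|_{D'}\le\epsilon/2$ has probability at least $1-4/(t\epsilon^2)$. On this event $R$ has the required accuracy. For any nonnegative function of $R$, some outcome in the event has value at most its expectation divided by $1-4/(t\epsilon^2)$. It therefore suffices to bound $\mathbf E J(R)$ and $\mathbf E\,\mathrm{KL}(R)$.

Jensen's inequality applied to (8) gives $\mathbf EJ(R)\le80\alpha T\le640K/\epsilon$. This proves the last claim.

Let $W=\gamma_1(v)/Q'(v)$ with $v\sim\gamma_1$. Since $G/Q'\le Z\le e^{\alpha T}$, inequality (8) gives
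$$\mathbf EW^{1/8}\le e^{81\alpha T/8}\le(e^{650K/\epsilon})^{1/8}.$$
By symmetry, $\mathbf E\,\mathrm{KL}(R\|Q')=\mathbf E\ln(R(v)/Q'(v))$. Given $\gamma_1$ and $v$, each other $\gamma_i(v)$ has expectation $Q'(v)$. Two applications of Jensen's inequality, and $1+s\le(1+s^{1/8})^8$, give
$$\mathbf E\,\mathrm{KL}(R\|Q')\le\mathbf E\ln(1+W/t)\le8\ln\big(1+t^{-1/8}\,\mathbf EW^{1/8}\big).$$
Because $\mathbf ER=Q'$, we have $\mathbf E\,\mathrm{KL}(R)=\mathrm{KL}(Q')+\mathbf E\,\mathrm{KL}(R\|Q')$. Together with $\mathrm{KL}(Q')\le K$, this proves (10). $\square$

For $K\ge1$, inequality (10) gives $\mathrm{KL}(R)\le K+1$ with $t=e^{O(K/\epsilon)}$. These components have general covariances. When the target belongs to the unit-variance family of Roy et al. [2016], the sparse approximation can stay in that family.

**Theorem 4.** *In Theorem 3, suppose that $Q=\mathbf E\,G_w$ for a random center $w$. Then some unit-variance $\lceil8/\epsilon^2\rceil$-mixture $R$ satisfies $\|f_R-f_Q\|_{D'}\le\epsilon$ and $J(R)\le8K/\epsilon$.*

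*Proof.* For a subspace $V$, let $w_V$ be the projection of $w$ on $V$, and let $Q_V=\mathbf E\,G_{w_V}$. This is the product of the marginal of $Q$ on $V$ and the standard Gaussian on $V^\perp$. In particular, $\mathrm{KL}(Q_V)\le K$.

Start from $V=\{0\}$. If some unit vector $x$ has $|f_Q(x)-f_{Q_V}(x)|>\epsilon/2$, replace $V$ by $V'=V+\mathbb Rx$. Since $f_{Q_{V'}}(x)=f_Q(x)$, the chain rule and Pinsker's inequality give
$$\mathrm{KL}(Q_{V'})-\mathrm{KL}(Q_V)=\mathrm{KL}(Q_{V'}\|Q_V)>\epsilon^2/8.$$
The process therefore stops at a subspace of dimension $n\le8K/\epsilon^2$, with uniform error at most $\epsilon/2$.

Apply the Donsker-Varadhan inequality to $s\|v_V\|^2/2$, with $s=\epsilon/2$:
$$\frac s2\big(n+\mathbf E\|w_V\|^2\big)\le K-\frac n2\ln(1-s)\le K+\frac n2(s+s^2).$$
Hence $\frac12\mathbf E\|w_V\|^2\le K/s+ns/2\le4K/\epsilon$. Sampling $\lceil8/\epsilon^2\rceil$ components of $Q_V$, as in the preceding proof, adds $\epsilon/2$ to the error and at most doubles this bound. $\square$

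The order $K/\epsilon$ is optimal, both for the divergence of a small mixture and for the logarithm of the size of a mixture that preserves the divergence.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for all $K\ge3$ and $0<\epsilon\le c$, there are a distribution $D$ and a finite unit-variance mixture $Q^\star$ with $\mathrm{KL}(Q^\star)\le K$ for which every $t$-mixture with $\|f_R-f_{Q^\star}\|_D\le\epsilon$ satisfies*
$$\mathrm{KL}(R)+\ln t\ \ge\ cK/\epsilon.$$

*Proof.* Use Theorem 2 with $L=8$, $\mu=8\epsilon$ and $d=\lfloor(K-2)/(64C_0\mu^2)\rfloor$. For small $\epsilon$ these values are admissible, and $d=\Omega(K/\epsilon^2)$. We have $\|M_R-\mu\|_D\le\mu/4$. The margin of $R$ thus has mean at least $3\mu/4$ and variance at most $\mu^2/16$. Hence $\mathcal C(R,D)\le1/9$, and part (c) applies. $\square$

## 5 CONSEQUENCES FOR THE GENERALIZATION GUARANTEE

We now return to the bound of Theorem 1. In our main result, the small mixture may use $A$ times as many examples as the large one.

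**Theorem 5.** *For every $\eta\in(0,1/2)$ there is $c>0$, depending only on $\eta$, with the following property. Whenever $1\le A\le c\,(m/\ell_m)^{1/4}$, there are a distribution $D$ and a finite unit-variance mixture $Q^\star$ such that:*

*(a) $\mathcal U_m(Q^\star,S)\le\eta$ for every sample $S$ from the support of $D$.*

*(b) For each sample size $n\le Am$, with probability at least $1-\delta$ over $S\sim D^n$, every $t$-mixture $R$ with $\mathcal U_n(R,S)\le1-\eta$ has*
$$t\ \ge\ \exp\big(c\,m/A^{7/2}\big).$$

*Proof.* Apply Theorem 2 with
$$L=\lceil8/\eta\rceil,\qquad\mu=\frac{\eta^2}{32C_0^5L^4A},\qquad d=\Big\lfloor\frac{m\mu^2}{8C_0L^4}\Big\rfloor.$$
For small enough $c$, the assumption on $A$ ensures that $m\mu^4\ge16C_0L^4\ell_m$. In particular, $d\ge m\mu^2/(16C_0L^4)\ge1$.

*Part (a).* Since $\ell_m\ge\ln4$,
$$4\mathrm{KL}(Q^\star)+2\ell_m\le8\ell_m+4C_0dL^2\mu^2\le m\mu^4/L^2.$$
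Both square roots in (2) are therefore at most $\mu^2/L$. Theorem 2(a) gives $\underline{\mu_1}\ge(1-2/L)\mu$ and $\overline{\mu_2}\le(1+4/L)\mu^2$. Hence $\mathcal U_m(Q^\star,S)\le8/L\le\eta$.

*Part (b).* Work on the event of Theorem 1 for sample size $n$. Suppose that $\mathcal U_n(R,S)\le1-\eta$, and write $\mu_1=\mu_1(R,D)$. Then $\mu_1>0$ and
$$\mu_1^2\ge\eta\min(1,\overline{\mu_2})\ge\eta\,\mu_2(R,D),$$
so Theorem 2(c) applies to $R$. By Theorem 2(b), $\mu_1^2\le(C_0\mu)^2<\eta$, so the minimum above equals $\overline{\mu_2}$. Since $\overline{\mu_2}\ge\sqrt{\mathrm{KL}(R)/n}$, we obtain
$$\mathrm{KL}(R)\le Am\,\mu_1^4/\eta^2.\tag{11}$$

We use (11) twice. First, $\mu_1\le C_0\mu$ and our choice of $\mu$ give
$$\mathrm{KL}(R)\le\frac{AmC_0^3\mu^3}{\eta^2}\,\mu_1=\frac{m\mu^2}{32C_0^2L^4}\,\mu_1\le\frac{d\mu_1}{2C_0}.$$
The second inequality of Theorem 2(c) then forces $\ln t\ge d\mu_1/(2C_0)$.

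Second, (11) and the first inequality of Theorem 2(c) give $\mu_1^2\ge\eta^2d/(C_0Am)$. Therefore
$$\ln t\ge\frac{\eta\,d^{3/2}}{2C_0^{3/2}\sqrt{Am}}.$$
Since $d$ is at least $m/A^2$ times a positive constant depending only on $\eta$, the claim follows. $\square$

Take $A=1$. An algorithm that adds one Gaussian per iteration needs $e^{\Omega(m)}$ iterations to bring its bound down to $1-\eta$, although a unit-variance mixture attains $\eta$. At the largest permitted $A$, it still needs $e^{\Omega(m^{1/8})}$ iterations. The next theorem shows that both the order $e^{\Omega(m)}$ and the range of $A$ are optimal.

**Theorem 6.** *For every $\eta\in(0,1/2)$ there is $C$, depending only on $\eta$, with the following property. Let $D'$ be any distribution or sample, and let $Q$ be any posterior with $\mathcal U_m(Q,D')\le1-\eta$.*

*(a) Some mixture $R$ of at most $e^{Cm}$ Gaussians satisfies $\mathcal U_m(R,D')\le\mathcal U_m(Q,D')+\eta$.*

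*(b) Some mixture $R$ of at most $C\sqrt{m/\ell_m}$ Gaussians satisfies $\mathcal U_n(R,D')\le\mathcal U_m(Q,D')+\eta$ for all $n\ge Cm\,(m/\ell_m)^{1/4}$. If $Q$ is a unit-variance mixture, this $R$ can be chosen unit-variance.*

*Proof.* Let $K=\mathrm{KL}(Q)$ and $\Delta=\sqrt{(4K+2\ell_m)/m}$. Let $a=\underline{\mu_1}$ and $b=\min(1,\overline{\mu_2})$ be computed for $Q$. We have $a>0$ and
$$\eta b\le a^2\le\mu_2(Q,D')\le b\le1.$$
The inequality $a>0$ implies $2K+2\ell_m<m$. Thus $\Delta<2$, and $\Delta\le2b\le2a^2/\eta$.

Set $\xi=\eta/8$ and $\epsilon=\xi a$. With constants depending only on $\eta$, the bound on $\Delta$ gives
$$K/\epsilon=O(ma^3)=O(m),\qquad1/\epsilon^2=O(\sqrt{m/\ell_m}).\tag{12}$$

Suppose that $\|f_R-f_Q\|_{D'}\le\epsilon$, and that each square root in (2) for $R$ exceeds the one for $Q$ by at most $\xi a^2$. The first moment decreases by at most $\xi a$, and the second increases by at most $3\xi b$. For $R$ we thus have $\underline{\mu_1}\ge(1-2\xi)a$ and $\min(1,\overline{\mu_2})\le(1+4\xi)b$. The bound increases by at most $8\xi=\eta$. It remains to find such mixtures.

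*Part (a).* Let $c'=(\xi\eta)^2/8$. By (10), some $t=O(e^{650K/\epsilon}+\epsilon^{-2})$ gives $\mathrm{KL}(R)\le K+c'(K+1)$. Each square root increases by at most
$$\sqrt{4c'(K+1)/m}\le\sqrt{2c'}\,\Delta\le\xi a^2.$$
By (12), $t\le e^{Cm}$.

*Part (b).* Take the $\lceil8/\epsilon^2\rceil$-mixture of Theorem 3, or that of Theorem 4 in the unit-variance case. Its divergence is at most $1300K/\epsilon$. If $n\ge1300m/\epsilon$, then $\mathrm{KL}(R)/n\le K/m$ and $\ell_n/n\le\ell_m/m$, so neither square root increases. The sizes claimed follow from (12). $\square$

## 6 RELATIONS WITH OTHER APPROACHES

The closest work is that of Roy et al. [2016], from which we take the posterior family, the prior and the bound. They control a mixture through $J$. Theorem 4 and Corollary 1 show that this costs a factor $\Theta(1/\epsilon)$ in the worst case, even after optimizing over all mixtures with nearly the same vote. Later work tightened second-order bounds and minimized them directly [Masegosa et al., 2020, Viallard et al., 2021], and Biggs and Guedj [2022] used mixture posteriors to certify networks with erf activations. To our knowledge, these works do not bound from below the number of components that a guarantee requires. The sparsity lower bound of Grønlund et al. [2019] concerns the minimal margin and is polynomial in the inverse accuracy.

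In variational inference, Alquier et al. [2016] analyze Gaussian posteriors for linear classification under assumptions on the data distribution. Huix et al. [2024] approximate a continuous fixed-variance mixture by $t$ components with KL error $O((\ln t+1)/t)$, and Petit-Talamon et al. [2025] extend this to varying isotropic variances. The constant in these rates is an integral over the target's mixture representation, which its divergence from the prior does not control. Ma et al. [2024] obtain optimal component counts for univariate mixtures in $f$-divergences. Eldan [2018] decomposes measures into nearly Gaussian pieces under a gradient complexity condition. Theorem 3 asks only for the vote to be preserved. In exchange, it covers every posterior of finite divergence and depends only on $K$ and $\epsilon$.

Several tools in our proofs are borrowed. Inequality (1) is the familiar limit on the gain from mixing [Jaakkola and Jordan, 1998]. Lemma 3 is a variant of the boosting and entropy arguments of Trevisan et al. [2009] and Lee et al. [2015]. The latter also pass from about $K/\epsilon^2$ small tilts to an approximation of degree about $K/\epsilon$, and Lemma 5 can be read as an exact Gaussian counterpart of that step. The sampling of components combines Maurey's method [Pisier, 1981] with the soft covering argument of information theory [Wyner, 1975, Hayashi, 2006].

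## 7 CONCLUSION

For linear classifiers under the standard Gaussian prior, a Gaussian mixture may need exponentially many components in the sample size to obtain a useful value of the bound of Roy et al. [2016]. Exponentially many full-covariance components always suffice to come within a fixed slack of the best posterior. Keeping the mixture sparse multiplies the required sample size by $\Theta((m/\ell_m)^{1/4})$ in the worst case.

Our upper bounds are existence results, and we do not give an efficient way to find the components. We have not determined the best power of $A$ in Theorem 5. The lower bound also leaves room for other priors, and for guarantees that certify a sparse vote through a separate, dense posterior.
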